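# Exact Hessenberg and Schur reduction of real or unitary diagonal plus low rank matrices by $O(nk\log^{15}n)$ plane rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of plane rotations needed to reduce $A=D+UV^H$, where $D$ is a real or unitary diagonal matrix of order $n$ and $U,V\in\mathbb C^{n\times k}$. Bulge chasing uses $O(n^2)$ rotations. We prove that $O(nk\log^{15}n)$ suffice if they may act on arbitrary pairs of coordinates, and that they can be arranged in $O(k\log^{15}n)$ layers of disjoint rotations. The reduction is exact, no coordinates are added, and the bound does not depend on the entries. It holds for the Hessenberg form with any starting vector and for the Schur form, and $D$ may be replaced by a Hermitian or unitary $k$-quasiseparable matrix. In particular, every discrete orthogonal polynomial transform with real or unimodular nodes is a product of $O(\log^{15}n)$ layers. We also show that $\Omega(nk)$ rotations are necessary for generic data, and that $\Omega(n^2)$ are necessary already for $k=1$ if only consecutive coordinates are used. These results concern the length of the factorization. We do not give a fast method for computing the rotations.

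## 1. Introduction

A matrix $A=D+UV^H$, with $D$ a real or unitary diagonal matrix of order $n$ and $U,V\in\mathbb C^{n\times k}$, is described by $O(nk)$ parameters. Matrices of this kind appear as linearizations of matrix polynomials and in inverse eigenvalue problems. Their eigenvalues are usually computed by first finding a unitary $Q$ such that $Q^HAQ$ is upper Hessenberg. Gemignani and Robol [12] do this in $O(n^2k)$ operations, and obtain $Q$ as a product of $O(n^2)$ plane rotations. For small $k$ the transformation is therefore much longer than the data. We ask how many rotations are really needed.

The quadratic count is shared by the classical band reductions [3, 15, 22] and by their recent unitary counterparts [6, 20]. To our knowledge, no smaller count has been published for an exact reduction of general matrices in these classes, or for the eigenvector matrix of a general symmetric tridiagonal matrix. Fast ways of applying such matrices do exist, but they give up orthogonality or exactness. The algebraic methods of [10, 13] are exact, and pass through nonorthogonal steps that may be very ill conditioned. Methods based on multipole expansions [16, 23] are approximate, and their cost grows with the accuracy. Short products of rotations have been sought by greedy approximation [11, 18]. Exact ones are known in the presence of symmetries, as for the FFT and for the graphs in [19].

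We show that no symmetry is needed. Let a *layer* be a product of rotations acting on disjoint pairs of coordinates. Our main result, Theorem 4.3, says that $A$ can be taken exactly to Hessenberg form, with any prescribed first column of $Q$, or to Schur form, by $O(k\log^{15}n)$ layers. If the entries of $D$ are distinct, then *every* unitary matrix that performs such a reduction, including the one computed in [12], has a factorization of this length. The same bound holds for the diagonalization of Hermitian band matrices of bandwidth $k$. Both the number of layers and the number of rotations are optimal up to logarithmic factors. The use of nonconsecutive coordinates is essential, so bulge chasing cannot attain these bounds.

The divide and conquer method of Cuppen [9] reduces the problem to the orthogonal Cauchy matrix $C$ that diagonalizes a rank one update. We factor $C$ in four stages.

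- **Dilation.** We embed $C/O(\log^2n)$ exactly in a larger orthogonal matrix made of few layers. The multipole series is not truncated. Its terms of degree between $r$ and $2r$ are evaluated by fast polynomial arithmetic, and their decay pays for the growth $e^{O(r)}$ of that method.
- **Amplification.** We remove the scalar factor, and obtain $C\oplus W$ for some orthogonal $W$.
- **Elimination of $W$.** We obtain $C\oplus I$. The key fact is that the Householder vectors of a matrix that commutes with a diagonal matrix up to low rank span almost invariant subspaces.
- **Elimination of the added coordinates.** We split $C$ into block unitary transformations, in the spirit of [12, §3.5]. Each of them is small enough to borrow the coordinates on which it does not act.

Several tools come from other areas. The rules for dilations are those for block encodings in quantum computing [14], and the second stage is the oblivious amplitude amplification of [5]. Amplification was used in [21] to obtain exact quantum Fourier transforms with auxiliary qubits. Our partition of the nodes is a semi-separated pair decomposition [1]. Borrowing memory and restoring it is the idea behind catalytic computation [7].

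The construction uses eigendecompositions of auxiliary symmetric matrices. It is therefore not a finite procedure in arithmetic operations and square roots, and we claim no bound on the cost of finding the rotations. We have not tried to optimize the exponent 15, and the improvement over $n^2$ is asymptotic.

Section 2 collects the preliminaries. The four stages are carried out in Section 3, and Section 4 derives the reductions and some applications. Lower bounds are proved in Section 5, and Section 6 lists open questions.

## 2. Preliminaries

We assume $n\ge2$ and $1\le k\le n$, and we write $\ell(m)=\lceil\log_2m\rceil+1$. Norms are Euclidean or spectral. All implied constants are absolute.

### 2.1. Layers of rotations

**Definition 2.1.** A *plane rotation* is a unitary matrix that equals the identity outside a $2\times2$ principal submatrix. This submatrix can be any unitary matrix, so reflections are allowed. A *layer* is a unitary matrix that, after a symmetric permutation, is block diagonal with blocks of order at most two. The *depth* $\operatorname{dep}(Q)$ of a unitary matrix $Q$ is the least number of layers whose product is $Q$.

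A layer of order $n$ is a product of at most $\lceil n/2\rceil$ rotations. The definition and the next lemma also apply over $\mathbb R$, with real layers.

**Lemma 2.2.**

1. Depth is subadditive under products, and $\operatorname{dep}(Q_1\oplus Q_2)\le\max_i\operatorname{dep}(Q_i)$. It is unchanged by transposition, conjugation and symmetric permutations.
2. Permutation matrices have depth at most 2, and unitary matrices of bounded order have bounded depth.
3. Every unit vector of length $m$ is the first column of a matrix of depth $O(\ell(m))$.
4. The matrices of order $m$ and depth at most $d$ form a compact set.

*Proof.* The first claim is clear. A permutation is a product of two involutions, and a unitary matrix can be factored by Givens elimination. For the third claim, annihilate half of the remaining entries with each layer. The set in the last claim is a finite union of continuous images of compact sets. ∎

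We also use that, when $m$ is a power of two, the FFT factors the unitary Fourier matrix of order $m$ into $O(\ell(m))$ complex layers.

### 2.2. Orthogonal Cauchy matrices

An *orthogonal Cauchy matrix* is a real orthogonal matrix of the form
$$
C=\Big(\frac{\alpha_i\beta_j}{x_i-y_j}\Big)_{i,j=1}^m,\qquad x_1<y_1<x_2<\dots<x_m<y_m .
$$
It satisfies $\operatorname{diag}(x)C-C\operatorname{diag}(y)=\alpha\beta^T$. The numbers $\alpha_i,\beta_j$ are nonzero, so by Cauchy's determinant formula all square submatrices of $C$ are nonsingular.

We recall two classical facts [8, 16]. If $x$ is strictly increasing and $z\in\mathbb R^m$ has no zero entries, then $\operatorname{diag}(x)+zz^T$ is diagonalized by an orthogonal Cauchy matrix. Conversely, any nodes interlacing as above are the nodes of some orthogonal Cauchy matrix.

For $\mathbb F=\mathbb R$ or $\mathbb C$, let $\mathcal C_m(\mathbb F)$ be the closure of the set of products $\Phi PC$. Here $\Phi$ is a unitary diagonal matrix over $\mathbb F$, $P$ is a permutation matrix, and $C$ is an orthogonal Cauchy matrix of order $m$.

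**Definition 2.3.** A real orthogonal matrix $Z$ is *Cauchy-like* if $\operatorname{rank}(\Delta Z-Z\Delta')\le12$ for some real diagonal matrices $\Delta,\Delta'$, at least one of which has no eigenvalue of multiplicity greater than 7.

**Lemma 2.4.**

1. Let $M\in\mathbb F^{m\times m}$ be Hermitian, with $\operatorname{rank}(M-\Delta)\le r$ for a real diagonal $\Delta$. Then $M$ is diagonalized by a product of at most $r$ elements of $\mathcal C_m(\mathbb F)$.
2. If $Z$ is Cauchy-like, then $Z$ or $Z^T$ is a product of at most 12 elements of $\mathcal C_m(\mathbb R)$ and a real matrix of bounded depth.

*Proof.* Consider $\Delta\pm zz^H$. If $\Delta$ has distinct entries and $z$ has no zero entry, we change the overall sign if necessary, remove the phases of $z$ and sort the diagonal. This gives an eigenvector matrix $\Phi PC$. For arbitrary $\Delta$ and $z$ we perturb them and take a convergent subsequence of eigenvector matrices. The first claim follows by performing $r$ rank one updates in turn.

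For the second claim we may assume, after a transposition, that the multiplicities of $\Delta'$ are at most 7. The matrix $M=Z\Delta'Z^T$ differs from $\Delta$ by rank at most 12. Take the product $X$ given by the first claim, and a permutation $P$ with $(XP)^TM(XP)=\Delta'$. Then $(XP)^TZ$ commutes with $\Delta'$. Up to a symmetric permutation it is a direct sum of blocks of order at most 7, so its depth is bounded. ∎

**Remark 2.5.** Suppose that each orthogonal Cauchy matrix $C$ of order $m$ satisfies $\operatorname{dep}(C\oplus W)\le d$ for some orthogonal $W$ of a fixed order, where $d\ge1$. By Lemmas 2.2 and 2.4, the same holds for each Cauchy-like matrix of order $m$, with $O(d)$ in place of $d$. If $W=I$ in the hypothesis, then $W=I$ in the conclusion.

### 2.3. Almost invariant subspaces

Fix a real diagonal matrix $\Delta$ with distinct entries. The *defect* of a real subspace $\mathcal S$, with orthogonal projector $\Pi$, is
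$$
\delta(\mathcal S)=\dim(\mathcal S+\Delta\mathcal S)-\dim\mathcal S=\operatorname{rank}\big((I-\Pi)\Delta\Pi\big).
$$
An *adapted basis* of $\mathcal S$ is a matrix $E$ whose columns form an orthonormal basis of $\mathcal S$ and such that $E^T\Delta E$ is diagonal. One always exists, by the spectral theorem.

**Lemma 2.6.**

1. We have $\delta(\mathcal S^\perp)=\delta(\mathcal S)$. Both $\delta(\mathcal S+\mathcal S')$ and $\delta(\mathcal S\cap\mathcal S')$ are at most $\delta(\mathcal S)+\delta(\mathcal S')$.
2. For all $M$ and $M'$ of compatible sizes, $\delta(\operatorname{range}M)\le\operatorname{rank}(\Delta M-MM')$.
3. If $E$ is an adapted basis of $\mathcal S$, the eigenvalues of $E^T\Delta E$ have multiplicity at most $\delta(\mathcal S)+1$.

*Proof.* The equality follows by transposition. The bounds for the sum and for the range follow from the definition, and the bound for the intersection follows by taking orthogonal complements. Finally, consider the eigenspace of $\Pi\Delta|_{\mathcal S}$ for an eigenvalue $\lambda$. On it the map $\Delta-\lambda I$ equals $(I-\Pi)\Delta\Pi$, so it has rank at most $\delta(\mathcal S)$. Its kernel has dimension at most one. ∎

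## 3. Reduction processes: The rank one case

In this section we prove that orthogonal Cauchy matrices have polylogarithmic depth.

### 3.1. Dilations

We say that $M$ has a *$(w,d)$-dilation* if it is a submatrix of a complex unitary matrix of order at most $w$ and depth at most $d$. The rows and columns of the submatrix may be taken in any order. This property passes to the transpose and to submatrices.

**Lemma 3.1.**

1. If each $M_i$ has a $(w_i,d_i)$-dilation, then $\bigoplus M_i$ has a $(\sum w_i,\max d_i)$-dilation. The product $\prod M_i$, when defined, has a $(\sum w_i,\sum d_i)$-dilation.
2. A diagonal contraction of order $m$ has a $(2m,1)$-dilation. A vector of length $m$ and norm at most one has an $(m+1,O(\ell(m)))$-dilation.
3. Let $M_1,\dots,M_p$ have equal sizes, and let $M_i/\gamma_i$ have a $(w_i,d)$-dilation, where $\gamma_i>0$ and $\sum\gamma_i\le\gamma$. Then $\gamma^{-1}\sum M_i$ has an $(O(\sum w_i),\,d+O(\ell(p)))$-dilation.
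4. Let $T=(f_{i-j})$ have at most $m$ rows and columns, and let $\sum|f_j|\le\gamma$. Then $T/\gamma$ has an $(O(m),O(\ell(m)))$-dilation.

*Proof.* The claim on direct sums is clear. For $M_1M_2$, let $W_1,W_2$ be the dilations. Identify the coordinates indexing the rows of $M_2$ in $W_2$ with those indexing the columns of $M_1$ in $W_1$, and keep all other coordinates distinct. Extend both matrices by the identity. Then $M_1M_2$ is a submatrix of $W_1W_2$.

For the second claim, complete each diagonal entry to a $2\times2$ unitary matrix. Complete the vector to a unit vector by adding one entry, and use Lemma 2.2.

For the third claim, set $c_i=\sqrt{\gamma_i/\gamma}$ and write
$$
\gamma^{-1}\sum M_i=(c^T\otimes I)\Big(\bigoplus M_i/\gamma_i\Big)(c\otimes I).
$$
Up to permutations, the outer factors are direct sums of copies of $c^T$ and of $c$.

Finally, $T$ is a submatrix of a circulant whose order is a power of two less than $4m$, and whose eigenvalues have modulus at most $\gamma$. The Fourier matrix diagonalizes this circulant. ∎

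In particular, a matrix can be multiplied by a scalar in $[0,1]$ at the price of one layer and a constant factor in $w$.

### 3.2. Dilating a Cauchy matrix

We begin with the case of separated nodes.

**Lemma 3.2.** Let $a,b,s,t$ be real vectors with $\|a\|,\|b\|\le1$ and $|s_i|,|t_j|\le1/4$. Suppose that
$$
M=\Big(\frac{a_ib_j}{1-s_it_j}\Big)
$$
has at most $m$ rows and columns. Then $M/2$ has an $(O(m\ell(m)^2),O(\ell(m)^2))$-dilation.

*Proof.* After padding with zeros, we may assume that the four vectors have length $m$, a power of two.

Let $r\le m$ be a power of two and let $\tau\in[-\frac14,\frac14]^r$. Set $d_\tau(z)=\prod_j(1-\tau_jz)$. Let $\mathcal N_\tau$ be the $r\times r$ matrix whose $j$-th column contains the coefficients of $d_\tau(z)/(1-\tau_jz)$. It maps a vector $f$ to the numerator of $\sum_jf_j/(1-\tau_jz)$.

Adding the fractions in pairs factors $\mathcal N_\tau$ into block diagonal matrices, one for each $h=1,2,4,\dots,r/2$. Each block has the form
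$$
(f',f'')\mapsto f'd''+f''d',
$$
where $f',f''$ are polynomials of degree less than $h$, and $d',d''$ are products of $h$ factors $1-\tau_jz$. The coefficients of $d'$ and of $d''$ have absolute sum at most $(5/4)^h$. The block is the product of $[I\ \ I]$ and a direct sum of two Toeplitz matrices. After division by $\sqrt2(5/4)^h$ it therefore has an $(O(h),O(\ell(h)))$-dilation.

Next, let $\mathcal V_\tau=(\tau_j^{\,p})$, with $0\le p<r$ and $1\le j\le r$. Then $\mathcal V_\tau=T\mathcal N_\tau$, where $T$ is the lower triangular Toeplitz matrix of the Taylor coefficients of $1/d_\tau$. These have absolute sum at most $(4/3)^r$. We conclude that
$$
\frac{\mathcal N_\tau}{\sqrt r\,(5/4)^r}\quad\text{and}\quad\frac{\mathcal V_\tau}{\sqrt r\,(5/3)^r}\quad\text{have }\big(O(r\ell(r)),O(\ell(r)^2)\big)\text{-dilations.}\tag{3.1}
$$

Now define the $r\times m$ matrices $L_r=(s_i^{\,p}a_i)$ and $R_r=(t_j^{\,p}b_j)$, with $0\le p<r$. Split $t$ and $b$ into $m/r$ subvectors $t^{(g)},b^{(g)}$ of length $r$, and set $c_g=\|b^{(g)}\|$. With the convention $0/0=0$,
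$$
R_r=(c^T\otimes I_r)\bigoplus_g\mathcal V_{t^{(g)}}\operatorname{diag}(b^{(g)}/c_g),\qquad\|c\|\le1 .
$$
Hence $R_r/(\sqrt r(5/3)^r)$ has an $(O(m\ell(m)),O(\ell(m)^2))$-dilation. The same is true for $L_r$.

We apply the identity
$$
\frac1{1-\zeta}=1+\sum_{r=1,2,4,\dots,m/2}\zeta^r\sum_{p<r}\zeta^p+\frac{\zeta^m}{1-\zeta}
$$
with $\zeta=s_it_j$. It gives $M=ab^T+\sum_{r=1,2,4,\dots,m}M_r$, where
$$
\begin{aligned}
M_r&=\operatorname{diag}(s)^r\,L_r^TR_r\,\operatorname{diag}(t)^r\qquad(r<m),\\
M_m&=\operatorname{diag}\Big(\frac{a_is_i^m}{d_t(s_i)}\Big)\,\mathcal V_s^T\mathcal N_t\,\operatorname{diag}(b_jt_j^m).
\end{aligned}
$$
Set $\gamma_r=16^{-r}r(5/3)^{2r}=r(25/144)^r$. Then each $M_r/\gamma_r$ has an $(O(m\ell(m)),O(\ell(m)^2))$-dilation. For $r=m$ this follows from (3.1) and $|d_t(s_i)|\ge(3/4)^m$. The matrix $ab^T$ has such a dilation too. Since $1+\sum_r\gamma_r<2$ and there are $O(\ell(m))$ terms, Lemma 3.1(3) completes the proof. ∎

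Two sets of real numbers are *separated* if, for some $c$ and $\rho>0$, one lies in $\{|\xi-c|\le\rho\}$ and the other in $\{|\xi-c|\ge16\rho\}$. The bound in the next lemma does not involve the distances between the nodes.

**Lemma 3.3.** Let $x_1,\dots,x_m,y_1,\dots,y_m$ be distinct real numbers. Then $\{1,\dots,m\}^2$ can be partitioned into rectangles $\mathcal I\times\mathcal J$ such that $\{x_i\}_{i\in\mathcal I}$ and $\{y_j\}_{j\in\mathcal J}$ are separated. Moreover, each row index and each column index occurs in $O(\ell(m)^2)$ rectangles.

*Proof.* Bisect the sorted list of all $2m$ nodes recursively. Each node takes part in $O(\ell(m))$ bisections, and each pair is split in exactly one. It is therefore enough to partition the pairs (left node, right node) of one bisection into separated rectangles, using each node $O(\ell(m))$ times. We then retain the pairs made of one $x_i$ and one $y_j$.

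Place the origin strictly between the two halves. Let $\kappa=9/8$, and say that $\xi$ has level $p\in\mathbb Z$ if $\kappa^p\le|\xi|<\kappa^{p+1}$. The right nodes of level $p$ are separated from all left nodes, with $c=17\kappa^p/16$ and $\rho=\kappa^p/16$. For the pairs whose levels differ by at most 24, we use one rectangle for each pair of levels. Each node occurs in at most 49 of these.

Now consider the pairs in which the right level exceeds the left level by at least 25. Label each right node by its level, and each left node by its level plus 24. We must partition the pairs whose left label is smaller than their right label. Bisect the sorted list of distinct labels recursively. At each bisection, take the left nodes with labels in the lower part and the right nodes with labels in the upper part. These rectangles form the required partition, and use each node $O(\ell(m))$ times.

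If $p$ is the largest left level in such a rectangle, its two sets are separated with $c=0$ and $\rho=\kappa^{p+1}$, because $\kappa^{24}>16$. The remaining pairs are treated symmetrically. ∎

**Lemma 3.4.** Let $C$ be an orthogonal Cauchy matrix of order $m$. There is an integer $L=O(\ell(m)^2)$ such that $C/(3L)$ has an $(O(m\ell(m)^4),O(\ell(m)^2))$-dilation.

*Proof.* Use Lemma 3.3, and let $L$ bound the number of rectangles in which an index occurs. Consider a block $M=C[\mathcal I,\mathcal J]$. Up to transposition and sign, we may assume that $|y_j-c|\le\rho$ and $|x_i-c|\ge16\rho$. Then $M_{ij}=a_ib_j/(1-s_it_j)$ with
$$
a_i=\frac{\alpha_i}{x_i-c},\qquad b_j=\beta_j,\qquad s_i=\frac{4\rho}{x_i-c},\qquad t_j=\frac{y_j-c}{4\rho}.
$$
We have $ab^T=M-\operatorname{diag}(s)M\operatorname{diag}(t)$ and $\|M\|\le1$, so $\|a\|\|b\|\le17/16$. By Lemma 3.2, $M/3$ has an $(O((|\mathcal I|+|\mathcal J|)\ell(m)^2),O(\ell(m)^2))$-dilation. The numbers $|\mathcal I|+|\mathcal J|$ add up to at most $2mL$.

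Finally,
$$
C=R_1^T\Big(\bigoplus C[\mathcal I,\mathcal J]\Big)R_2,
$$
where $R_1$ and $R_2$ copy each coordinate to the rectangles in which it occurs. Up to permutations, $R_1/\sqrt L$ and $R_2/\sqrt L$ are direct sums of vectors of norm at most one. The result follows from Lemma 3.1. ∎

### 3.3. From a dilation to a direct sum

From here to the end of Section 3, depth is measured with real layers.

**Lemma 3.5.** There is an absolute integer $c_0$ such that the following holds with $w(m)=c_0m\ell(m)^4$. For each orthogonal Cauchy or Cauchy-like matrix $Z$ of order $m$, there is an orthogonal matrix $\widehat Z=Z\oplus W$ of order $w(m)$ and depth $O(\ell(m)^4)$.

*Proof.* By Remark 2.5 it suffices to treat an orthogonal Cauchy matrix $C$. With $L$ as in Lemma 3.4, let $q=3L$ and $\theta=\pi/(4q+2)$. Then $\sin\theta\le1/(3L)$, so $(\sin\theta)C$ has a dilation with the bounds of that lemma.

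Replace each complex entry of the dilation by its real $2\times2$ representation. This doubles the order, and turns each layer into a direct sum of orthogonal blocks of order at most four. After permuting and padding, we obtain a real orthogonal matrix $\Omega$ of order $w(m)$ and depth $O(\ell(m)^2)$ with leading block $(\sin\theta)C$.

We now follow [5]. Let $E$ consist of the first $m$ columns of the identity, and let $X=EC$. Since $C$ is orthogonal, $\Omega E=X\sin\theta+F\cos\theta$ with $F^TF=I$ and $E^TF=0$. Put
$$
Y_\varphi=X\sin\varphi+F\cos\varphi,\qquad R=I-2EE^T,\qquad K=-\Omega R\Omega^TR=(2Y_\theta Y_\theta^T-I)R .
$$
Then $RY_\varphi=Y_{-\varphi}$ and $Y_\theta^TY_{-\varphi}=\cos(\theta+\varphi)I$. Hence $KY_\varphi=Y_{\varphi+2\theta}$, and
$$
K^q\Omega E=Y_{\pi/2}=EC .
$$
The orthogonal matrix $K^q\Omega$ is thus of the form $C\oplus W$. Its depth is $O(q\,\ell(m)^2)=O(\ell(m)^4)$. ∎

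Since $w(m)/m$ is nondecreasing,
$$
w(m')+w(m'')\le w(m'+m'').\tag{3.2}
$$

### 3.4. Eliminating the complementary block

We have no control over the block $W$, but it cancels in a conjugation:
$$
(Z\oplus W)(M\oplus I)(Z\oplus W)^T=ZMZ^T\oplus I .
$$
We therefore look for a factorization in which Cauchy-like matrices occur only through conjugations. For $Z$ of order $m\le N$, write $Z^{[N]}=Z\oplus I_{N-m}$.

**Lemma 3.6.** Let $\Delta$ be a real diagonal matrix of order $m$ with distinct entries. Let $G$ be orthogonal, with $\operatorname{rank}(\Delta G-G\Delta)\le3$. Then $G^{[2w(m)]}$ has depth $O(\ell(m)^5)$.

*Proof.* The proof has three steps.

*Householder factorization.* We construct signs $\varepsilon_j$ and reflections $H_j$ in turn, so that $H_j\cdots H_1Ge_i=\varepsilon_ie_i$ for $i\le j$. At step $j$, the unit vector $v=H_{j-1}\cdots H_1Ge_j$ is orthogonal to $e_1,\dots,e_{j-1}$. Choose $\varepsilon_j$ with $\varepsilon_jv_j\le0$, set $h_j=e_j-\varepsilon_jv$, and let $H_j$ be the reflection along $h_j$. The first $j-1$ entries of $h_j$ vanish, its $j$-th entry is nonzero, and $H_je_j=e_j-h_j$.

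Replacing $G$ by $G\operatorname{diag}(\varepsilon)$ costs one layer and preserves the hypothesis. We may therefore assume that $G=H_1\cdots H_m$.

For an interval of indices $\sigma=[a,b]$, set
$$
G_\sigma=H_a\cdots H_b,\qquad\mathcal S_\sigma=\operatorname{span}(h_a,\dots,h_b).
$$
The space $\mathcal S_\sigma$ has dimension $|\sigma|$ and contains the range of $I-G_\sigma$. For $j\in\sigma$,
$$
(I-G_\sigma)e_j\in h_j+\operatorname{span}(h_a,\dots,h_{j-1}).
$$
Hence $\operatorname{range}(I-G_\sigma)=\mathcal S_\sigma$. In particular $I-G$ is invertible. (This is the relation between Householder vectors and LU factors used in [4].)

*Rank bounds.* Write $G_{[a,m]}=I_{a-1}\oplus G'$. We claim that $(I-G')^{-1}$ is the trailing principal submatrix of $(I-G)^{-1}$. Let $f\in\operatorname{span}(e_a,\dots,e_m)$ and $(I-G)x=f$. Since $G=G_{[1,a-1]}G_{[a,m]}$, we have
$$
f=(I-G_{[a,m]})x-s,\qquad s\in\mathcal S_{[1,a-1]} .
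$$
Thus $s$ lies in $\mathcal S_{[1,a-1]}\cap\operatorname{span}(e_a,\dots,e_m)=\{0\}$, and the claim follows.

The rank of the commutator with a diagonal matrix is unchanged by inversion, and does not increase on passing to principal submatrices. Hence the commutator of $\Delta$ and $G_{[a,m]}$ has rank at most 3. Since $G_{[a,b]}=G_{[a,m]}G_{[b+1,m]}^T$, Lemma 2.6 gives, for every interval $\sigma$,
$$
\operatorname{rank}(\Delta G_\sigma-G_\sigma\Delta)\le6,\qquad\delta(\mathcal S_\sigma)\le6 .\tag{3.3}
$$
These bounds do not deteriorate as the intervals are subdivided.

*Recursion.* Choose an adapted basis $E_\sigma$ of each $\mathcal S_\sigma$, with $E_{[1,m]}=I$. Set
$$
\Delta_\sigma=E_\sigma^T\Delta E_\sigma,\qquad\Gamma_\sigma=E_\sigma^TG_\sigma E_\sigma .
$$
The multiplicities of $\Delta_\sigma$ are at most 7. The matrix $\Gamma_\sigma$ is orthogonal, and $G_\sigma=I+E_\sigma(\Gamma_\sigma-I)E_\sigma^T$.

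Let $p=|\sigma|\ge2$, and split $\sigma$ into consecutive halves $\tau_1,\tau_2$. Both matrices $G_{\tau_i}$ leave $\mathcal S_\sigma$ invariant. Therefore $B_i=E_\sigma^TG_{\tau_i}E_\sigma$ is orthogonal, and $\Gamma_\sigma=B_1B_2$. Moreover,
$$
\Delta_\sigma B_i-B_i\Delta_\sigma=E_\sigma^T(\Delta G_{\tau_i}-G_{\tau_i}\Delta)E_\sigma ,
$$
so $B_i$ is Cauchy-like by (3.3).

Let $E_i'$ be an adapted basis of $\mathcal S_\sigma\cap\mathcal S_{\tau_i}^\perp$, and let $F_i=E_\sigma^T[E_{\tau_i}\ \ E_i']$. This matrix is orthogonal, and
$$
B_i=F_i\,\Gamma_{\tau_i}^{[p]}\,F_i^T .
$$
The two diagonal blocks of $F_i^T\Delta_\sigma F_i$ are diagonal matrices, and its two off-diagonal blocks have rank at most $\delta(\mathcal S_{\tau_i})\le6$. Thus $F_i$ is Cauchy-like as well.

Put $N=w(p)$, and consider two groups of $N$ coordinates. Let $S$ be the layer that exchanges the first $p$ coordinates of the two groups. With the notation of Lemma 3.5,
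$$
\begin{aligned}
B_1^{[N]}\oplus B_2^{[N]}&=(\widehat F_1\oplus\widehat F_2)\big(\Gamma_{\tau_1}^{[N]}\oplus\Gamma_{\tau_2}^{[N]}\big)(\widehat F_1\oplus\widehat F_2)^T,\\
B_2^{[N]}\oplus(B_2^T)^{[N]}&=(\widehat B_2\oplus I_N)\,S\,(\widehat B_2\oplus I_N)^T\,S .
\end{aligned}
$$
The product of the two left-hand sides is $\Gamma_\sigma^{[2N]}$. By (3.2), the matrix $\Gamma_{\tau_1}^{[N]}\oplus\Gamma_{\tau_2}^{[N]}$ is a symmetric permutation of
$$
\Gamma_{\tau_1}^{[2w(|\tau_1|)]}\oplus\Gamma_{\tau_2}^{[2w(|\tau_2|)]}\oplus I .
$$
Consequently,
$$
\operatorname{dep}\Gamma_\sigma^{[2w(p)]}\le\max_{i=1,2}\operatorname{dep}\Gamma_{\tau_i}^{[2w(|\tau_i|)]}+O(\ell(p)^4).
$$
For $|\sigma|=1$ one layer suffices. The recursion has at most $\ell(m)$ levels and $\Gamma_{[1,m]}=G$, which proves the lemma. ∎

**Lemma 3.7.** If $Z$ is an orthogonal Cauchy or Cauchy-like matrix of order $m$, then $Z^{[2w(m)]}$ has depth $O(\ell(m)^6)$.

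*Proof.* By Remark 2.5 it suffices to treat an orthogonal Cauchy matrix $C$ with nodes $x,y$. The case $m=1$ is trivial. Otherwise let $C_1$ and $C_2$ be orthogonal Cauchy matrices whose nodes are the first $\lceil m/2\rceil$ pairs $(x_i,y_i)$ and the remaining pairs, respectively. Set
$$
B=C_1\oplus C_2,\qquad G=CB^T,\qquad\Delta=\operatorname{diag}(x),\qquad\Delta'=\operatorname{diag}(y).
$$
Then
$$
\Delta G-G\Delta=(\Delta C-C\Delta')B^T-C(\Delta B-B\Delta')^T
$$
has rank at most 3, so Lemma 3.6 applies to $G$. In the factorization $C^{[2w(m)]}=G^{[2w(m)]}B^{[2w(m)]}$, inequality (3.2) allows us to treat $C_1$ and $C_2$ recursively on disjoint sets of coordinates. Each of the at most $\ell(m)$ levels adds $O(\ell(m)^5)$ layers. ∎

### 3.5. Eliminating the added coordinates

The matrix in Lemma 3.7 is exactly the identity on the added coordinates, whatever they contain. We can therefore borrow them from the matrix that is being factored.

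**Theorem 3.8.** Every orthogonal Cauchy matrix $C$ of order $n$ is a product of $O(\ell(n)^{14})$ real layers of order $n$.

*Proof.* We may assume $n\ge2w(2)$. Let $m$ be the largest integer with $2w(2m)\le n$, and let $q=\lceil n/m\rceil$. Then $q=O(\ell(n)^4)$. By Lemma 3.7, a block transformation $I\oplus Z\oplus I$ of order $n$ has depth $O(\ell(n)^6)$ whenever $Z$ is Cauchy-like of order at most $2m$. We show that $C$ is a product of $O(q^2)$ such transformations.

Let $\Delta=\operatorname{diag}(x)$. Write $n=n_1+\dots+n_q$ with $1\le n_i\le m$. Let $\mathcal R_a$ be spanned by the first $n_1+\dots+n_a$ columns of the identity. Let $\mathcal K_b$ be spanned by the first $n_q+\dots+n_{q-b+1}$ columns of $C$. For $a+b\le q$ set
$$
\mathcal W_{a,b}=\mathcal R_a+\mathcal K_b .
$$
This sum is direct, because all square submatrices of $C$ are nonsingular. In particular $\mathcal W_{a,b}=\mathbb R^n$ when $a+b=q$. We have $\delta(\mathcal R_a)=0$ and $\delta(\mathcal K_b)\le1$, so $\delta(\mathcal W_{a,b})\le1$.

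For $0\le b<q$ consider the chain
$$
\mathcal F_b:\quad\mathcal W_{0,0}\subset\mathcal W_{0,1}\subset\dots\subset\mathcal W_{0,b}\subset\mathcal W_{1,b}\subset\dots\subset\mathcal W_{q-b,b}.
$$
The first chain consists of the spaces $\mathcal R_a$ and the last one of the spaces $\mathcal K_b$. We pass from $\mathcal F_b$ to $\mathcal F_{b+1}$ by replacing $\mathcal W_{a+1,b}$ with $\mathcal W_{a,b+1}$, for $a=q-b-2,\dots,0$ in this order. At the time of the replacement, the two neighbors of this space are $\mathcal W_{a,b}$ and $\mathcal W_{a+1,b+1}$. There are $q(q-1)/2$ replacements in all.

Each chain that occurs splits $\mathbb R^n$ into $q$ orthogonal pieces, namely the orthogonal complements of each space in the next. Every piece has dimension at most $m$ and, by Lemma 2.6, defect at most 2. We maintain an orthogonal matrix $X$ whose block columns are adapted bases of the pieces, starting from $X=I$.

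A replacement changes two consecutive pieces and preserves their sum. Let $Y$ and $Y'$ consist of the two corresponding block columns before and after the replacement. Then $X$ is multiplied on the right by $I\oplus Z\oplus I$, where $Z=Y^TY'$ has order at most $2m$, and
$$
(Y^T\Delta Y)\,Z=Z\,(Y'^T\Delta Y').
$$
In each of $Y^T\Delta Y$ and $Y'^T\Delta Y'$, the two diagonal blocks are diagonal matrices with multiplicities at most 3. The two off-diagonal blocks have rank at most one, because the space of the chain that lies between the two pieces has defect at most one. Thus $Z$ satisfies Definition 2.3 with rank at most 4 and multiplicities at most 6.

At the end, each block column $X_b$ of $X$ spans the same space as the corresponding block column $C_b$ of $C$. Therefore $C=X\bigoplus_bZ_b$, where $Z_b=X_b^TC_b$. If $y^{(b)}$ contains the nodes belonging to $C_b$, then
$$
(X_b^T\Delta X_b)Z_b-Z_b\operatorname{diag}(y^{(b)})=X_b^T\big(\Delta C_b-C_b\operatorname{diag}(y^{(b)})\big)
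$$
has rank at most one. So each $Z_b$ is Cauchy-like, and this accounts for $q$ more block transformations. The total depth is $O(q^2\ell(n)^6)=O(\ell(n)^{14})$. ∎

By Lemma 2.2, every element of $\mathcal C_n(\mathbb F)$ has depth $O(\ell(n)^{14})$ over $\mathbb F$.

## 4. Reduction processes: The low rank case

A matrix $M$ of order $n$ is *$k$-quasiseparable* if $M[i+1:n,1:i]$ and $M[1:i,i+1:n]$ have rank at most $k$ for all $i$. For a Hermitian or unitary matrix these two submatrices have the same rank [12, §3.1], so it suffices to check the lower ones.

### 4.1. Hermitian and unitary quasiseparable matrices

**Theorem 4.1.** Every Hermitian or unitary $k$-quasiseparable matrix $M$ of order $n$ is diagonalized by a unitary matrix of depth $O(k\log^{15}n)$. If $M$ is real symmetric, the layers can be chosen real.

*Proof.* Let $M$ be Hermitian. Its diagonal blocks $M_1,M_2$ of orders $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ are $k$-quasiseparable, and $M-(M_1\oplus M_2)$ has rank at most $2k$. Diagonalize the two blocks recursively and simultaneously. The resulting matrix differs from a real diagonal one by rank at most $2k$. By Lemma 2.4 and Theorem 3.8, it is diagonalized by $O(k\ell(n)^{14})$ more layers. The recursion has at most $\ell(n)$ levels.

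If $M$ is unitary, choose $\omega$ with $|\omega|=1$ such that $\lambda\mapsto\Re(\omega\lambda)$ is injective on its spectrum. The Hermitian matrix $\omega M+\bar\omega M^H$ is $2k$-quasiseparable and has the same eigenspaces as $M$. ∎

**Theorem 4.2.** Let $M$ be Hermitian or unitary with distinct eigenvalues, and let $Q$ be unitary. If both $M$ and $Q^HMQ$ are $k$-quasiseparable, then $\operatorname{dep}(Q)=O(k\log^{15}n)$. If $M$ is real symmetric and $Q$ is real, the layers can be chosen real.

*Proof.* Theorem 4.1, followed by a permutation, gives matrices $X_1,X_2$ of depth $O(k\log^{15}n)$ such that $X_1^HMX_1$ and $X_2^HQ^HMQX_2$ are the same diagonal matrix. Its entries are distinct and it commutes with $X_1^HQX_2$. Hence $X_1^HQX_2$ is diagonal. ∎

### 4.2. Hessenberg and Schur forms

**Theorem 4.3.** Let $A=M+UV^H$, where $M$ is a Hermitian or unitary $k$-quasiseparable matrix of order $n$ and $U,V\in\mathbb C^{n\times k}$. There is an absolute constant $c$ such that the following hold with $d=ck\log_2^{15}n$.

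1. If $M$ has distinct eigenvalues, every unitary $Q$ such that $Q^HAQ$ is upper Hessenberg has depth at most $d$.
2. For every unit vector $q$, there is a unitary $Q$ of depth at most $d$ such that $Qe_1=q$ and $Q^HAQ$ is upper Hessenberg.
3. There is a unitary $Q$ of depth at most $d$ such that $Q^HAQ$ is upper triangular.

In each case $Q$ is a product of $O(nk\log^{15}n)$ plane rotations of order $n$. If $M$ is real symmetric and $U,V,q$ are real, the layers in the second claim can be chosen real.

*Proof.* If $H=Q^HAQ$ is upper Hessenberg, then $Q^HMQ=H-(Q^HU)(Q^HV)^H$ has lower off-diagonal submatrices of rank at most $k+1$. Being Hermitian or unitary, it is $(k+1)$-quasiseparable. The first claim follows from Theorem 4.2.

For the other two claims, we first use Theorem 4.1 to replace $M$ by a real or unitary diagonal matrix $D$, transforming $U,V,q$ accordingly. Choose diagonal matrices $D_\nu\to D$ of the same kind with distinct entries. Let $Q_\nu$ take $D_\nu+UV^H$ to Hessenberg form with $Q_\nu e_1=q$, or to Schur form. The first claim bounds the depth of $Q_\nu$ uniformly in $\nu$. By Lemma 2.2(4), a subsequence converges to a matrix with the same depth bound, and this limit performs the required reduction. ∎

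**Remark 4.4.** The theorem covers real and unitary diagonal matrices $M$, Hermitian band matrices and block CMV matrices. It also covers the block companion matrix of a monic matrix polynomial with $k\times k$ coefficients, since this is a rank $k$ correction of the cyclic block shift.

### 4.3. Orthogonal transforms and Toeplitz matrices

**Corollary 4.5.** Let $z_1,\dots,z_n$ be distinct points, all on the real line or all on the unit circle. Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials for positive weights $\mu_1,\dots,\mu_n$ at these points. Then the unitary matrix
$$
Q=\big(\sqrt{\mu_i}\,p_{j-1}(z_i)\big)_{i,j=1}^n
$$
has depth $O(\log^{15}n)$. In particular, this holds for the unitary Fourier matrix of any order $n$.

*Proof.* The matrix $Q^H\operatorname{diag}(z)Q$ is upper Hessenberg, so Theorem 4.3(1) applies. The Fourier matrix corresponds to equal weights at the roots of unity. ∎

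**Corollary 4.6.** Every Toeplitz-plus-Hankel matrix $T$ of order $n$ has a QR factorization in which $Q$ has depth $O(\log^{15}n)$.

*Proof.* Let $J$ be tridiagonal, with zero diagonal and ones next to it. Its eigenvalues are distinct. The matrix $JT-TJ$ vanishes outside its first and last rows and columns, so it has rank at most 4. If $T=QR$ is nonsingular, then
$$
Q^HJQ=RJR^{-1}+Q^H(JT-TJ)R^{-1}.
$$
The first term is upper Hessenberg. Thus $Q^HJQ$ is 5-quasiseparable, and Theorem 4.2 applies. For singular $T$, consider $T+\varepsilon I$ and use Lemma 2.2(4). ∎

**Remark 4.7.** Once its entries are stored to working precision $u$, a product of $d$ layers can be applied to a vector in $O(nd)$ operations, with normwise relative error $O(du)$ as long as $du\le1$ [17, §19.6]. The transforms above therefore have evaluation schemes that are both algebraically exact and numerically stable, with an operation count independent of $u$.

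## 5. Lower bounds

We first show that the dependence on $n$ and $k$ in Theorem 4.3 cannot be improved, apart from logarithmic factors. Neither bound in this section prescribes the first column of $Q$.

**Theorem 5.1.** Fix $D\in\mathbb C^{n\times n}$. For almost every complex matrix $X$ of rank $k$, each product of plane rotations that takes $D+X$ to upper Hessenberg form has at least $k(2n-k-3)/4$ factors.

*Proof.* Suppose that $Q$ is a product of $N$ rotations and that $Q^H(D+X)Q$ is upper Hessenberg. There are finitely many choices for the coordinate pairs, and for each choice $Q$ depends on $4N$ real parameters. Once $Q$ is fixed, so are the entries of $Y=Q^HXQ$ below the subdiagonal.

Write $Y=B\Gamma$, where $B\in\mathbb C^{n\times k}$ is in reduced echelon form. This means that its $i$-th column has its last nonzero entry in row $p_i$, that $p_1<\dots<p_k$, and that these rows of $B$ form the identity. Then $B$ has $\sum_i(p_i-i)$ free entries.

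The $i$-th row of $\Gamma$ is row $p_i$ of $Y$, and at most $n-p_i+2$ of its entries are not already fixed. Altogether, $B$ and $\Gamma$ add at most
$$
\sum_{i=1}^k(n+2-i)=k(n+2)-\frac{k(k+1)}2
$$
complex parameters.

Hence $X$ lies in a finite union of smooth images of manifolds of real dimension at most $4N+2k(n+2)-k(k+1)$. The manifold of rank $k$ matrices has real dimension $2k(2n-k)$. If $4N<k(2n-k-3)$, that union has measure zero in it. ∎

For $n\ge4$ this gives $\Omega(nk)$ rotations and $\Omega(k)$ layers. A logarithmic factor is also unavoidable in general. Ailon [2] proved that the unitary Fourier matrix needs at least $\frac12n\log_2n$ plane rotations, and this matrix is covered by Corollary 4.5.

Next we show that the quadratic count of [12] is optimal in order among methods that use consecutive coordinates.

**Theorem 5.2.** Let $A=D+uv^H$, where $D$ is diagonal with distinct entries and $u,v$ have no zero entries. Let $Q$ be a product of $N$ rotations, each acting on two consecutive coordinates. If $Q^HAQ$ is upper Hessenberg, then $N\ge\lfloor n/6\rfloor^2$.

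*Proof.* Let $r_j=\operatorname{rank}Q[j+1:n,1:j]$. This rank is subadditive under products, and only rotations acting on $(j,j+1)$ contribute to it. Hence $N\ge\sum_jr_j$.

Set $p=\lfloor n/6\rfloor$, which we may assume positive. If $r_j\ge p$ for all $p\le j<2p$, we are done. Otherwise fix such an index $j$ with $r_j<p$.

Let $\mathcal E=\operatorname{span}(e_1,\dots,e_j)$, and let $\mathcal Q_i$ be spanned by the first $i$ columns of $Q$. Then $A\mathcal Q_i\subset\mathcal Q_{i+1}$, and $\dim(\mathcal E\cap\mathcal Q_j)=j-r_j>j-p$. By the Vandermonde determinant formula, the functionals $v^HD^t$ with $0\le t<p$ are independent on $\mathcal E$. Their common kernel in $\mathcal E$ thus has dimension $j-p$. So there are a vector $s\in\mathcal E\cap\mathcal Q_j$ and a least $t<p$ such that $\gamma=v^HD^ts\neq0$.

We have $A^ts=D^ts$. By induction, for $i\ge1$,
$$
A^{t+i}s\in\gamma D^{i-1}u+\operatorname{span}(u,\dots,D^{i-2}u)+\mathcal E .
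$$
Let $4p\le l\le n-p$. The vectors $A^{t+1}s,\dots,A^{t+p}s$ belong to $\mathcal Q_{j+t+p}\subset\mathcal Q_l$. Their projections on the last $n-l$ coordinates span the same space as those of $u,Du,\dots,D^{p-1}u$. The latter are independent, since $n-l\ge p$. Therefore $r_l\ge p$, and there are more than $p$ such indices $l$. ∎

## 6. Conclusions and Future Work

For a real or unitary diagonal matrix with a generic correction of rank $k$, the number of plane rotations needed for an exact Hessenberg reduction is $nk$ up to logarithmic factors. They can be arranged in $k$ layers, again up to logarithmic factors. The same is true for the Schur form. If only consecutive coordinates may be used, a quadratic number of rotations is needed already for $k=1$.

Three questions remain open. The first is the true power of the logarithm, which for fixed $k$ we have only placed between 1 and 15. The second is whether the rotations can be computed in nearly linear time, and whether a short Hessenberg reduction can be found with arithmetic operations and square roots alone. The third concerns a general complex diagonal $D$. In that case $Q^HDQ$ need not have low rank blocks above the diagonal, and the argument of Section 4 does not apply.
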